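# More Prices, Less Regret: The Role of the Price Ladder in Feature-Based Pool Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the cost of learning in a pool market depends on the number of available prices. The market has $n$ persistent customers who check the price intermittently and reveal their features only when they buy. Existing regret bounds either fix the price ladder or deteriorate as it grows. We show that, under regular demand, a longer ladder makes learning easier.

With $k$ evenly spaced prices, the minimax regret against the best population markdown schedule is $\Theta(n^{1/3}/k+\log^2 n)$, uniformly in all large $n$ and $k$, including a continuum of prices. When the second term dominates, we find its exact leading constant. Against the hindsight benchmark the minimax regret is $\Theta(n^{1/3}/k+\min\{k,n^{1/3}\})$, which is smallest for about $n^{1/6}$ prices. Without regularity, regret can remain of order at least $n^{1/3}$ on every ladder. The analysis rests on a conservation law for the optimal schedule and a decomposition of regret into one stopping problem per price level.

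**Keywords:** Dynamic pricing · Persistent customers · Markdown pricing · Price ladders · Minimax regret

## 1 Introduction

Most work on learning to price assumes a stream of customers who each see one price and leave [2, 5]. In a pool market [4], the same customers return until they buy, so each sale changes future demand. The recent paper [1] adds feature-based valuations and transaction-only feedback to this model. For a fixed price ladder it proves $O(\sqrt n)$ regret, and it gives a two-price family on which regret is $\Omega(n^{1/3})$.

The ladder, however, is something a seller can choose. Richer price sets are mentioned as an extension in [1], and the known bounds suggest that they are costly: the screening and hindsight terms of [1] grow with $k$, as does the bound of [4]. Refining a ladder also raises the benchmark. We ask whether a longer ladder really makes learning harder.

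Under regular demand the opposite is true. A seller who is unsure of the right opening price must decide whether to leave one rung for the next, and cannot undo the move. The loss from deciding wrongly is proportional to the distance between the rungs. Refining the ladder shrinks this loss until only a polylogarithmic cost remains.

We make four contributions. First, we show that the optimal schedule conserves a natural profit rate. This gives an explicit equation for the benchmark on any ladder and on the continuum.

Second, we determine the minimax population regret, $\Theta(n^{1/3}/k+\log^2 n)$. About $n^{1/3}/\log^2 n$ prices are therefore as good for learning as a continuum. An example shows that regularity cannot be dropped.

Third, on finer ladders we obtain regret $(K(\theta)+o(1))\log^2 n$ for an explicit function $K$. No policy with subpolynomial worst-case regret has a smaller constant at any interior parameter.

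Fourth, we show that the value of hindsight is $\Theta(\min\{k,n^{1/3}\})$. Minimax hindsight regret thus has order $n^{1/3}$ on both fixed ladders and the continuum, but only $n^{1/6}$ when $k\asymp n^{1/6}$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 describes the benchmark, Section 5 the policy, and Section 6 the regret bounds. All proofs are in the appendices.

## 2 Related Literature

*Pool markets.* Cui, Jia and Lavastida [4] introduced the pool model and proved that markdown revenue is concave. They obtained $\tilde O(k^{2/3}n^{2/3})$ regret without features or a parametric model. We use the model and both benchmarks of [1], together with two of its ideas: strong concavity gives stability, and the skip-use boundary gives a two-point lower bound. Unlike [1], we assume regular demand and a positive noise density, so no price is inactive. In return, our bounds are tight and uniform in the ladder.

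*Markdown learning in streams.* For well-separated parametric demand, regret is $\Theta(\log n)$ with unrestricted prices [2] and $\Theta(\log^2 n)$ under markdowns [5]. Our policy follows the conservatism principle of Jia, Li and Ravi [5] and posts the highest plausible optimal price. In a pool the optimal price falls over time, so it catches up with a premature markdown. Undershooting by $a$ costs order $na^3$ rather than $na^2$, and this determines our confidence radius and leading constant. The effect of menu size on learning is examined numerically for a queueing model in [3].

*Optimal control and sequential testing.* The mean dynamics of the pool form a diffusion model with price-dependent market potential, of the kind studied by Kalish [6]. Our conservation law is the constancy of its Hamiltonian. Confidence radii that shrink to zero at a prescribed time, and the integration of local testing costs into a $\log^2$ term, go back to Lai [8, 9]. Our change of measure follows Lai and Robbins [10]. The $n^{1/3}$ value of hindsight is a cube-root effect in the sense of [7].

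## 3 Market Model and Price Levels

### 3.1 Market and observation structure

There are $n$ independent unit-demand customers and a horizon $[0,T]$. Customer $i$ has features $X_i\sim F$. Her valuation $V_i$ is $X_i^\top\theta$ plus an independent shock with distribution $G$. She checks the price at Poisson times and buys at the first check at which it is at most $V_i$. We choose the time unit so that the checking rate is one. The seller knows everything except $\theta\in\Theta\subset\mathbb R^d$, and observes only purchase times and buyer features.

**Assumption 1 (Smoothness and information).** *$F$ has compact support and $\mathbb E[XX^\top]\succ0$. The set $\Theta$ is compact and convex with nonempty interior. $G$ has a positive, twice continuously differentiable density $g$.*

Assumption 1 is in force throughout. With $\mathbb E_X$ denoting integration against $F$, write
$$q_\theta(p,x)=1-G(p-x^\top\theta),\qquad S_\theta(p)=\mathbb E_X\,q_\theta(p,X),\qquad f_\theta=-S_\theta',\qquad J_\theta(p)=p-\frac{S_\theta(p)}{f_\theta(p)}.$$
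We omit $\theta$ when it is clear.

Prices lie in $I=[p_L,p_H]$, where $p_L>0$. The price set $\mathcal P$ is either $I$ or a finite ladder containing both endpoints. Its *mesh* $h$ is the largest distance between adjacent prices, with $h=0$ for $I$. Let $\mathcal P_k$ be the evenly spaced ladder with $k$ prices, and let $\mathcal P_\infty=I$.

Constants $c,C>0$ may depend on $(T,I,\Theta,F,G)$ and on tuning parameters, but not on $n$, $\mathcal P$ or $\theta$.

### 3.2 Markdown policies and price levels

A *schedule* is a nonincreasing, left-continuous path $P$ in $\mathcal P$. A *policy* chooses such a path adaptively and may randomize. For a *level* $v\in[p_L,p_H)$, let $s(v)$ be the time that $P$ spends strictly above $v$. On a ladder, $s$ is constant on each *gap* $[a,b)$ between adjacent prices.

Under a schedule, a customer has bought by time $t$ exactly when the price at her last check was acceptable. Define
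$$y_t(x;\theta)=\int_0^te^{-(t-u)}q_\theta(P_u,x)\,du,\qquad y_t=\mathbb E_X\,y_t(X;\theta),\qquad \mu_t=\int_t^Te^{-(u-t)}P_u\,du.\tag{1}$$
Thus $y_t$ is the expected fraction sold, and $\mu_t$ is the expected later payment of a willing customer who has not yet bought. Expected revenue per customer is
$$R_\theta(P)=\int_0^TP_t\,(S(P_t)-y_t)\,dt=\int_0^T(P_t-\mu_t)\,S(P_t)\,dt.\tag{2}$$
Since $P$ is nonincreasing,
$$\dot y_t=S(P_t)-y_t\ge e^{-T}S(P_t)\ge c,\qquad -\dot\mu_t=P_t-\mu_t\ge e^{-T}P_t\ge c.\tag{3}$$

## 4 Markdown Benchmark

The population benchmark is $\mathrm{OPT}(\theta)=n\max_PR_\theta(P)$. The hindsight benchmark is $\mathrm{OPT}^H(\theta)=n\,\mathbb E\max_PR_n(P)$, where $R_n$ is (2) with the empirical survival function of $V_1,\dots,V_n$ in place of $S$. Both maxima are over schedules in $\mathcal P$.

**Assumption 2 (Regular demand).** *For every $\theta\in\Theta$, the virtual value $J(p)$ and the virtual cost $p+(1-S(p))/f(p)$ have positive derivatives on $I$.*

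**Assumption 3 (Wide price range).** *For every $\theta\in\Theta$, the elasticity $pf(p)/S(p)$ is below $e^{-T}$ at $p_L$ and above $e^T$ at $p_H$.*

Assumption 2 is the two-sided regularity familiar from [12]. If valuations have log-concave densities, it holds, and Assumption 3 holds for all sufficiently wide $I$.

**Theorem 1 (Conservation law).** *There is an optimal schedule $p^*$, unique almost everywhere. Let $y^*,\mu^*$ be given by (1) for this schedule, and set*
$$H_t(p)=(p-\mu_t^*)(S(p)-y_t^*).\tag{4}$$

*(i) We may take $p_t^*$ to be the largest maximizer of $H_t$ on $\mathcal P$. The value $\eta=H_t(p^*_t)$ does not depend on $t$.*

*(ii) Suppose Assumption 2 holds and $\mathcal P=\{p_1>\dots>p_k\}$. The prices with positive duration form a block $p_i,\dots,p_j$, and*
$$T=\log\frac{p_jS(p_i)}{\eta}+\sum_{l=i}^{j-1}2\operatorname{arsinh}\sqrt{\frac{(p_l-p_{l+1})(S(p_{l+1})-S(p_l))}{4\eta}}.\tag{5}$$

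*(iii) Suppose Assumptions 2 and 3 hold and $\mathcal P=I$. The opening price $p^\circ=p_0^*$ and the closing price $p^\bullet=p^*_T$ satisfy*
$$\frac{S(p^\circ)^2}{f(p^\circ)}=\eta=(p^\bullet)^2f(p^\bullet),\qquad T=\log\frac{p^\bullet S(p^\circ)}{\eta}+\frac1{\sqrt\eta}\int_{p^\bullet}^{p^\circ}\sqrt{f(v)}\,dv.\tag{6}$$

From now on, $p^\circ(\theta)$ always denotes the opening price for the continuum. Under Assumptions 2 and 3 it is continuously differentiable (Lemma 1). Our minimax lower bounds require it to be nonconstant. All these conditions hold, for example, with Gaussian noise, $X=(1,Z)$ for $Z$ uniform on a cube, a box $\Theta$ with a long enough intercept side, and a wide enough $I$.

## 5 Learning from Censored Transactions

### 5.1 Censored moment equations

The policy has parameters $A>0$ and $\varepsilon\in(0,1]$. Put $m=n-1$ and
$$t_{\rm p}=\frac{(\log n)^{5/4}}m,\qquad t_j=(1+\varepsilon)^j\frac{(\log n)^{3/2}}m\quad(j\ge0),\qquad t_*=n^{-1/3}.$$
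The last epoch $(t_j,t_{j+1}]$ is cut off at $T$. Define the information matrices
$$\mathcal I(p,\theta)=\mathbb E_X\left[\frac{g(p-X^\top\theta)^2}{q_\theta(p,X)}XX^\top\right],\qquad \mathcal I(\theta)=\mathcal I(p^\circ(\theta),\theta).$$

Let $\tau_i$ denote purchase times. At time $t_{\rm p}$ the seller computes a pilot estimate $\tilde\theta$ that minimizes $\big|\sum_{\tau_i\le t_{\rm p}}X_i-m\mathbb E_X[Xy_{t_{\rm p}}(X;\vartheta)]\big|$ over $\vartheta\in\Theta$. With $\tilde p=p^\circ(\tilde\theta)$, set
$$\omega(x)=\frac{g(\tilde p-x^\top\tilde\theta)}{q_{\tilde\theta}(\tilde p,x)},\qquad w(x)=\mathcal I(\tilde\theta)^{-1/2}\omega(x)\,x.$$
At time $t_j$, evaluating (1) along the realized path, the seller forms
$$U_j(\vartheta)=\frac1{\sqrt{mt_j}}\Big(\sum_{t_{\rm p}<\tau_i\le t_j}w(X_i)-m\,\mathbb E_X\big[w(X)\big(y_{t_j}(X;\vartheta)-y_{t_{\rm p}}(X;\vartheta)\big)\big]\Big)\tag{7}$$
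and the nonempty confidence set
$$\mathcal C_j=\Big\{\vartheta\in\Theta:|U_j(\vartheta)|\le\max\big(z_j,\min_\Theta|U_j|\big)\Big\},\qquad z_j^2=A\log_+(t_*/t_j).\tag{8}$$

### 5.2 Cautious markdown policy

The policy posts $p_H$ until $t_0$ and then posts
$$P_t=\min\Big\{P_{t_j},\ \max_{\vartheta\in\mathcal C_j}p^*_t(\vartheta)\Big\},\qquad t_j<t\le t_{j+1}.\tag{9}$$
The radius $z_j$ vanishes once $t_j\ge n^{-1/3}$. From then on, the policy follows its current estimate whenever this does not require a price increase.

## 6 Regret Analysis

Let $\mathrm{Reg}_n(\Pi,\theta)$ be $\mathrm{OPT}(\theta)$ minus the expected revenue of policy $\Pi$. Let $\mathcal R_n(\mathcal P)=\inf_\Pi\sup_{\theta\in\Theta}\mathrm{Reg}_n(\Pi,\theta)$, and define $\mathcal R^H_n(\mathcal P)$ in the same way using $\mathrm{OPT}^H$.

### 6.1 Reduction to price levels

Write $L_\theta(P)=R_\theta(p^*)-R_\theta(P)$. We have $\partial_pH_t=f\varphi_t$, where
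$$\varphi_t(p)=\mu_t^*-p+\frac{S(p)-y_t^*}{f(p)}=\mu^*_t-(1-y^*_t)J(p)-y_t^*\Big(p+\frac{1-S(p)}{f(p)}\Big).\tag{10}$$
Let the *index* $\psi_t(v;\theta)$ be the $f$-weighted average of $\varphi_t$ over the gap containing $v$, or $\varphi_t(v)$ itself when $\mathcal P=I$. It measures the value of keeping the price above $v$ at time $t$. Put
$$\delta_\theta(v)=\psi_0(v;\theta),\qquad \ell(v)=\int_0^{s(v)}\psi_t(v)_-\,dt+\int_{s(v)}^T\psi_t(v)_+\,dt.\tag{11}$$
The two terms of $\ell(v)$ are the costs of crossing $v$ late and early.

**Proposition 1 (Level decomposition).** *Let $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to running $\Pi$ on $m=n-1$ customers. Then $\mathrm{Reg}_n(\Pi,\theta)=n\,\mathbb E_\theta L_\theta(P)$. Under Assumption 2, every schedule satisfies*
$$L_\theta(P)\le\int_If\ell\,dv+C\Big(\int_I\sqrt\ell\,dv\Big)^2,\tag{12}$$
$$L_\theta(P)\ge\int_If(v)\Big[\delta(v)_-\,s(v)+c\,\delta(v)_+^2\,\mathbf 1\{s(v)\le c\,\delta(v)_+\}\Big]dv.\tag{13}$$

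### 6.2 Regret against the population benchmark

**Theorem 2 (Dependence on the ladder).** *(i) Under Assumption 2, policy (9) with $\varepsilon=1$ and a large constant $A$ satisfies, for every $\mathcal P$, every $\theta$ and all large $n$,*
$$\mathrm{Reg}_n(\Pi,\theta)\le C\big(h\,n^{1/3}+\log^2n\big).$$
*(ii) If also Assumption 3 holds and $p^\circ$ is nonconstant, there are $n_0,k_0$ such that*
$$\mathcal R_n(\mathcal P_k)\asymp \frac{n^{1/3}}k+\log^2n\qquad\text{for all } n\ge n_0,\ k_0\le k\le\infty.$$

The proof shows that a level with opening index $\delta$ costs at most order $(1+\log(n\Delta^3))/\Delta$, where $\Delta=\max(|\delta|,n^{-1/3})$. The hardest levels each cost $n^{1/3}$, but regularity confines them to an interval of length $O(h+n^{-1/3})$. The other levels integrate to $\log^2n$.

For the leading constant, define
$$\sigma^2(\theta)=\nabla p^\circ(\theta)^\top\mathcal I(\theta)^{-1}\nabla p^\circ(\theta),\qquad K(\theta)=\tfrac13\,f_\theta(p^\circ)\,J'_\theta(p^\circ)\,\sigma^2(\theta).\tag{14}$$
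Here $fJ'$ is the curvature of $H_0$ at the opening price, and $\sigma^2$ is the information bound for estimating that price.

**Theorem 3 (Exact constant).** *Suppose Assumptions 2 and 3 hold and the mesh is $o(n^{-1/3}\log^2n)$, as it is for $\mathcal P=I$.*

*(i) Policy (9), with $A=3+\varepsilon$ and $\varepsilon\to0$ slowly enough, has $\mathrm{Reg}_n(\Pi,\theta)\le(K(\theta)+o(1))\log^2n$ uniformly in $\theta$.*

*(ii) If $\sup_\theta\mathrm{Reg}_n(\Pi_n,\theta)\le n^{o(1)}$, then $\liminf_n\mathrm{Reg}_n(\Pi_n,\theta)/\log^2n\ge K(\theta)$ at every interior $\theta$.*

*Consequently $\mathcal R_n(\mathcal P)=(\max_\Theta K+o(1))\log^2n$.*

### 6.3 Regret against the hindsight benchmark

**Theorem 4 (Value of hindsight).** *Under Assumptions 2 and 3, for all large $n$, all $k_0\le k\le\infty$ and all $\theta$, the benchmarks on $\mathcal P_k$ satisfy $\mathrm{OPT}^H(\theta)-\mathrm{OPT}(\theta)\asymp\min\{k,n^{1/3}\}$. If $p^\circ$ is nonconstant, then*
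$$\mathcal R_n^H(\mathcal P_k)\asymp\frac{n^{1/3}}k+\min\{k,n^{1/3}\}.$$

Each extra price helps the learner, but it also gives the hindsight benchmark one more duration to fit to sampling noise. The two effects balance at $k\asymp n^{1/6}$.

### 6.4 Irregular demand

**Proposition 2.** *There is a model satisfying Assumption 1 in which $\mathcal R_n(\mathcal P)\ge cn^{1/3}$ for all large $n$ and every $\mathcal P$, including $I$.*

## 7 Conclusion

Under regular demand, the polynomial cost of learning in a pool market comes entirely from the gaps in the price ladder. It falls in proportion to the mesh until it reaches a $\log^2n$ floor set by uncertainty about the opening price. We have not determined the leading constant of the $n^{1/3}/k$ term, and our lower bounds cover markdown policies only.

## A Benchmark Details

### A.1 Proof of Theorem 1

*Step 1: Concavity and stability.* Extend $s$ by $T$ below $p_L$ and by $0$ from $p_H$ on. A customer with valuation $v$ pays more than $u<v$ exactly when she checks during $(s(v),s(u))$. Hence
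$$R_\theta=\int_0^\infty f(v)\int_0^{v\wedge p_H}\big(1-e^{-(s(u)-s(v))}\big)\,du\,dv.\tag{15}$$
The feasible functions $s$ form a convex set, and Helly's selection theorem gives a maximizer $s^*$. The integrand is concave in $s$. Valuations above $p_H$ contribute $S(p_H)\int(1-e^{-s(u)})\,du$, which is strongly concave in $L^2(I)$. Since $\|P-p^*\|_1=\|s-s^*\|_1$, we obtain uniqueness and
$$L_\theta(P)\ge c\|P-p^*\|_1^2.\tag{16}$$

By (2), the functional $R_\theta-R_\vartheta$ is $C|\theta-\vartheta|$-Lipschitz in $\|\cdot\|_1$. Applying (16) to $P=p^*(\vartheta)$ gives $\|p^*(\theta)-p^*(\vartheta)\|_1\le C|\theta-\vartheta|$. Thus $y_t^*$ and $\mu^*_t$ are $C$-Lipschitz in $\theta$.

*Step 2: Part (i).* Integration by parts gives $\int\mu^*\dot y\,dt=\int(p^*-\mu^*)y\,dt$. Substituting into $R(P)=\int(P-\mu^*)\dot y\,dt+\int\mu^*\dot y\,dt$ yields
$$L(P)=\Lambda(P)+\int_0^T(P_t-p_t^*)(y_t-y_t^*)\,dt=\Lambda(P)+O(\|P-p^*\|_1^2),\tag{17}$$
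where
$$\Lambda(P)=\int_0^T[H_t(p_t^*)-H_t(P_t)]\,dt=-\int_I\int_{s^*(v)}^{s(v)}\partial_pH_t(v)\,dt\,dv.$$
By (3), $\partial_pH_t(v)$ is strictly decreasing in $t$. Therefore $\Lambda$ is convex in $s$. Also, the largest maximizer $\hat p_t$ of $H_t$ is a schedule, and it is the only maximizer for all but countably many $t$.

Apply (17) to $(1-a)s^*+a\hat s$. This gives $0\le a\Lambda(\hat p)+Ca^2$ for all $a\in(0,1)$, so $\Lambda(\hat p)\ge0$. The integrand of $\Lambda(\hat p)$ is nonpositive, so $p^*=\hat p$ almost everywhere.

The function $t\mapsto\max_{\mathcal P}H_t$ is Lipschitz. By the envelope theorem, its derivative is almost everywhere $-\dot\mu^*\dot y^*-(p^*-\mu^*)\dot y^*=0$. Note that $c\le\eta\le C$ by (3).

*Step 3: Part (ii).* By (10) and Assumption 2, $-C\le\partial_p\varphi_t\le-c$. Thus $H_t$ is strictly unimodal. When $p^*$ jumps from $b$ to $a$, both prices maximize $H_t$ on $\mathcal P$, so they are adjacent.

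At such a jump, put $W=S(b)-y_t^*$ and $D=S(a)-S(b)$. Then $(b-\mu^*_t)W=\eta=(a-\mu^*_t)(W+D)$, so $W(W+D)=\eta D/(b-a)$. The sales rate $\dot y^*$ is therefore multiplied by $e^\rho=(W+D)/W$, where $2\sinh(\rho/2)=\sqrt{D(b-a)/\eta}$. Between jumps, the sales rate decays exponentially at rate one. It starts at $S(p_i)$ and ends at $\eta/p_j$. Taking logarithms gives (5).

*Step 4: Part (iii).* For any $\mathcal P$ we have $\mu^*_t\le(1-e^{-T})p_H$ and $y^*_t\le(1-e^{-T})S(p_L)$. Assumption 3 then gives $\varphi_t(p_L)>0>\varphi_t(p_H)$. So $\varphi_t$ has an interior zero, and every maximizer of $H_t$ on $\mathcal P$ is within $h$ of it. For $\mathcal P=I$, the equations $\varphi_t(p^*_t)=0$ and $H_t(p_t^*)=\eta$ at $t=0$ and $t=T$ give the first part of (6).

Now round the continuum optimum down to a ladder. By the first-order condition and (17), the loss is $O(h^2)$. By (16), the ladder optimum is within $Ch$ of the continuum optimum in $L^1$. Consequently
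$$y_t^*,\ \mu_t^*,\ \eta,\ p_t^*\ \text{ are all within } Ch \text{ of their continuum values.}\tag{18}$$
Letting $h\to0$ in (5) completes the proof. ∎

### A.2 Proof of Proposition 1

Run the policy on customers $1,\dots,n-1$ and call its path $P$. This path is independent of customer $n$, and it agrees with the actual path until she buys. Her expected payment is therefore $\mathbb E_\theta R_\theta(P)$. Symmetry gives the regret identity.

Next, let $\hat t=\hat t(t)$ be the time at which $y^*$ reaches $y_t$, with $\hat t=T$ if $y_t>y_T^*$. By (3), $\hat t\le Ct$. We have $H_{\hat t}(P_t)\ge(P_t-\mu^*_{\hat t})\dot y_t$, with equality unless $\hat t=T$. A change of variables gives $\int\mu^*_{\hat t}\,dy_t\le\int\mu_t^*\,dy^*_t=R(p^*)-\eta T$. Hence, even without Assumption 2,
$$L(P)\ge\int_0^T\big[\eta-H_{\hat t}(P_t)\big]\,dt,\tag{19}$$
and the integrand is nonnegative.

Under Assumption 2, equations (3) and (10) and Step 1 show that $\psi_t(v)$ is nonincreasing in $v$ and that
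$$|\psi_t-\varphi_t|\le Ch,\qquad -C\le\partial_t\psi_t\le-c,\qquad|\psi_t(v;\theta)-\psi_t(v;\vartheta)|\le C|\theta-\vartheta|.\tag{20}$$
For $p\in\mathcal P$ we have $H_t(p)-H_t(p_L)=\int_{p_L}^pf\psi_t\,dv$. Therefore
$$p^*_t>v\ \Rightarrow\ \psi_t(v)\ge0,\qquad p_t^*\le v\ \Rightarrow\ \psi_t(v)\le0,\tag{21}$$
$$\eta-H_t(p)=\int_If(v)\big[\psi_t(v)_-\mathbf 1\{p>v\}+\psi_t(v)_+\mathbf 1\{p\le v\}\big]\,dv.\tag{22}$$
Thus $\Lambda=\int f\ell\,dv$. By (20) and (21), $\ell(v)\ge c(s(v)-s^*(v))^2$, so (17) gives (12).

For (13), insert (22) into (19). If $\delta(v)<0$, then $\psi_{\hat t}(v)\le\delta(v)$ at all times. If $\delta(v)>0$, then $\psi_{\hat t}(v)\ge\delta(v)/2$ for $t\le2c\,\delta(v)$. Integrating in $t$ proves the claim. ∎

### A.3 The opening index

**Lemma 1.** *Under Assumptions 2 and 3, $p^\circ$ is continuously differentiable and*
$$\delta_\theta(v)=J_\theta(p^\circ(\theta))-J_\theta(v)+O(h).\tag{23}$$
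*Moreover, uniformly as $h+|v-p^\circ(\theta)|+|\vartheta-\theta|\to0$,*
$$\delta_\vartheta(v)-\delta_\theta(v)=J'_\theta(p^\circ)\,\nabla p^\circ(\theta)^\top(\vartheta-\theta)+o(|\vartheta-\theta|).\tag{24}$$

*Proof.* On the continuum, $\mu^*_0=J(p^\circ)$. So (23) follows from (18) and (20). The expansion (24) must also hold when $|\vartheta-\theta|\ll h$, and for this we use (5).

Write the right side of (5) as $\mathcal T_{ij}(\eta,\theta)$. Since $\partial_\eta\mathcal T_{ij}\le-1/\eta$, the equation $\mathcal T_{ij}=T$ defines a $C^1$ function $\eta_{ij}(\theta)$. Along any segment in $\Theta$, the Lipschitz function $\eta(\theta)$ agrees at each point with the $\eta_{ij}$ of the optimal block. There are finitely many blocks, so the derivatives also agree almost everywhere.

At the optimal block, the partial derivatives of $\mathcal T_{ij}$ are Riemann sums up to $O(h)$. By (18), they converge uniformly as $h\to0$ to
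$$-\frac1\eta-\frac1{2\eta^{3/2}}\int_{p^\bullet}^{p^\circ}\sqrt f\qquad\text{and}\qquad\frac{\nabla_\theta S(p^\circ)}{S(p^\circ)}+\frac1{\sqrt\eta}\int_{p^\bullet}^{p^\circ}\nabla_\theta\sqrt f.$$
These limits are continuous in $\theta$. Integrating along segments shows that the continuum value of $\eta$ is $C^1$, and that the ladder derivatives converge uniformly to its derivative. Since $(S^2/f)'=-SJ'<0$, equation (6) shows that $p^\circ$ is $C^1$.

Next, $\mu_0^*=\max_{p\in\mathcal P}[p-\eta/S(p)]$, and the maximizers are within $Ch$ of $p^\circ$. By the envelope theorem, the derivatives of $\mu_0^*$ along segments converge uniformly to those of $J_\theta(p^\circ(\theta))$. Finally, $\delta_\theta(v)$ equals $\mu_0^*$ minus a gap average of $J_\theta$, and that average has gradient $\nabla_\theta J_\theta(v)+O(h)$. Subtracting and integrating from $\theta$ to $\vartheta$ gives (24). ∎

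## B Statistical Learning Guarantees

Throughout, $n$ is large. Let $\theta$ be the true parameter, and put $Z_j=|U_j(\theta)|$ and $t_\flat=(\log n)^{7/4}/m$.

**Lemma 2.** *There is an event $\mathcal G$ with $\mathbb P_\theta(\mathcal G^c)\le n^{-2}$ for which the following hold.*

*(i) $\mathbb P_\theta(Z_j>z,\mathcal G)\le Ce^{-c_0z^2}$ for all $j$ and $z\ge0$, where $c_0$ does not depend on $A$. Also,*
$$|\vartheta-\theta|\le C(z_j+Z_j)/\sqrt{nt_j}\qquad\text{for all }\vartheta\in\mathcal C_j.\tag{25}$$

*Suppose further that Assumptions 2 and 3 hold and $h\le n^{-1/4}$.*

*(ii) For each $\varepsilon'>0$, $\ \mathbb P_\theta(Z_j>z_j,\mathcal G)\le C_{\varepsilon'}\,e^{-(1-\varepsilon')z_j^2/2}$.*

*(iii) There is $r>0$ such that, on $\mathcal G$, for $|v-p^\circ(\theta)|\le r$ and $\beta=J'(p^\circ)\sigma+\varepsilon$,*
$$\delta_\vartheta(v)-\delta_\theta(v)\le\beta\,\frac{z_j+2Z_j}{\sqrt{nt_j}}\qquad\text{whenever } t_\flat\le t_j\le t_*,\ \vartheta\in\mathcal C_j.\tag{26}$$

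*Proof. Step 1: Martingales.* Given the history, the $M_t$ remaining customers are independent, each conditioned on not having bought along the realized path. Purchases with features in $dx$ therefore have intensity
$$M_{t-}\,\nu_t(x;\theta)\,F(dx),\qquad\nu_t(x;\theta)=\frac{q_\theta(P_t,x)-y_t(x;\theta)}{1-y_t},\tag{27}$$
and $c\le\nu_t(x;\theta)\le e^tq_\theta(P_t,x)$.

For a bounded function $a$, let $N_t(a)$ be the compensated sum of $a(X_i)$ over purchases. The process $D_t=M_t-m(1-y_t)$ satisfies $dD_t=-dN_t(1)-D_t\,\mathbb E_X\nu_t\,dt$. By Gronwall's inequality, $|D_t|\le C\sup_{u\le t}|N_u(1)|$. It follows that
$$\sqrt{mt_j}\,U_j(\theta)=N_{t_j}(w)-N_{t_{\rm p}}(w)+O\Big(t_j\sup_{u\le t_j}|N_u(1)|\Big).\tag{28}$$
The same decomposition applies to the pilot moment. The weight $w$ is known at time $t_{\rm p}$, so the increment in (28) is a martingale.

We use Bernstein's inequality in the following form [13]. If a martingale $N$ starts at zero and has jumps bounded by $b$, then
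$$\mathbb P\big(N_t\ge x\text{ and }\langle N\rangle_t\le V\text{ for some }t\big)\le\exp\Big(-\frac{x^2}{2(V+bx)}\Big).$$
Our martingales have bounded jumps and predictable variation at most $Cmt$, with bounds independent of $A$.

Let $\mathcal G$ be the event that, at $t=t_{\rm p}$ and at every $t=t_j$, their running maxima are at most $C_1\sqrt{mt\log n}$. There are $O(\log n)$ such times, and $mt\ge(\log n)^{5/4}$ at each. So $\mathbb P_\theta(\mathcal G^c)\le n^{-2}$ for large $C_1$. On $\mathcal G$ we have $Z_j\le C\sqrt{\log n}=o(\sqrt{mt_j})$, and in this range Bernstein's inequality gives the tail in (i).

*Step 2: Inversion.* For $\vartheta\in\mathcal C_j$ we have $|U_j(\theta)-U_j(\vartheta)|\le z_j+2Z_j$. By (1),
$$U_j(\theta)-U_j(\vartheta)=\sqrt{mt_j}\;\mathcal I(\tilde\theta)^{-1/2}B_j(\vartheta-\theta),\tag{29}$$
where, with $\theta_a=\theta+a(\vartheta-\theta)$,
$$B_j=\frac1{t_j}\int_0^{t_j}\!\!\int_0^1e^{-(t_j-u)}\,\mathbb E_X\big[\omega(X)\,g(P_u-X^\top\theta_a)XX^\top\big]\,da\,du+O(t_{\rm p}/t_j).$$
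The eigenvalues of $B_j$ are at least $c$, which proves (25). The same argument applies to the pilot. Hence, on $\mathcal G$, the pilot and all the sets $\mathcal C_j$ lie within $C(\log n)^{-1/8}$ of $\theta$.

*Step 3: Sharp bounds.* By (18) and the Lipschitz bounds on $\varphi$, we have $|p_t^*(\vartheta)-p^\circ(\theta)|\le C(h+t+|\vartheta-\theta|)$. On $\mathcal G$, therefore, $P_t=p^\circ(\theta)+o(1)$ throughout $(t_0,t_*]$, and earlier prices are higher.

Part (ii) is trivial for $t_j>t_*$, so let $t_j\le t_*$. For a unit vector $e$ we have $\mathbb E_X[(e^\top w)^2q_{\tilde\theta}(\tilde p,X)]=1$. By (27), the martingale in (28) has predictable variation at most $(1+o(1))mt_j$ in direction $e$ on $\mathcal G$. The remainder in (28) is $o(\sqrt{mt_j})$ there. Bernstein's inequality and a union bound over a fine finite net of unit vectors prove (ii).

If also $t_j\ge t_\flat$, then $t_0/t_j\to0$, so $B_j=\mathcal I(\theta)+o(1)$ on $\mathcal G$. Equations (24) and (29) and the Cauchy–Schwarz inequality give (iii). ∎

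## C Regret Upper Bounds

**Lemma 3 (Cost of one level).** *Suppose Assumption 2 holds and, for some $\alpha>3/2$ and all $j$,*
$$\mathbb P_\theta(Z_j>z_j,\mathcal G)\le C(t_j/t_*)^\alpha.\tag{30}$$
*Suppose (26) holds on $\mathcal G$ at level $v$ with some $\beta\le C$. Put $\delta=\delta_\theta(v)$ and $\Delta=\max(|\delta|,t_*)$. Then*
$$n\,\mathbb E_\theta[\ell(v)\mathbf 1_{\mathcal G}]\le2A(1+\varepsilon)^3\beta^2\,\mathbf 1\{\delta<0\}\,\frac{\log(\Delta/t_*)}{\Delta}+\frac C\Delta+C\log^{7/4}n.\tag{31}$$

*Proof.* All events below are intersected with $\mathcal G$. Write $\psi(t)=\psi_t(v;\theta)$ and $s=s(v)$. By (20) and (25),
$$|\psi_t(v;\vartheta)-\psi(t)|\le C(z_j+Z_j)/\sqrt{nt_j}\qquad(\vartheta\in\mathcal C_j).\tag{32}$$

*Step 1: Early crossing.* This cost vanishes unless $s<T$ and $\psi(s)>0$. In that case it is at most $C\psi(s)^2\le C\delta^2$, which is at most $C/(n\Delta)$ if $\delta\le t_*$. So let $\delta>t_*$.

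Let $j$ be the first epoch with $P_{t_{j+1}}\le v$. By (9), (21) and continuity in time, $\psi_s(v;\vartheta)\le0$ for all $\vartheta\in\mathcal C_j$. Hence $\theta\notin\mathcal C_j$, so $Z_j>z_j$. Then (32) gives $\psi(s)\le CZ_j/\sqrt{nt_j}$.

Fix a small constant $c_1$. Epochs with $t_j>c_1\delta$ contribute at most $\sum C/(nt_j)\le C/(n\delta)$ in expectation. In earlier epochs $\psi(s)\ge\delta/2$. With $u_j=n\delta^2t_j$, an early crossing in such an epoch has probability at most
$$C\min\{(t_j/t_*)^\alpha,e^{-cu_j}\}\le C(t_j/t_*)^{3/2}e^{-c'u_j}=\frac{C\,u_j^{3/2}e^{-c'u_j}}{n\delta^3}.$$
The $u_j$ are geometric, so these probabilities sum to at most $C/(n\delta^3)$. Multiplying by $C\delta^2$ again gives $C/(n\delta)$.

*Step 2: Late crossing.* The expected cost is $\int\psi(t)_-\,\mathbb P_\theta(P_t>v)\,dt$. Times $t\le2t_\flat$ contribute at most $Ct_\flat$, so consider later times. If $P_t>v$ during epoch $j$, then $\psi_t(v;\vartheta)\ge0$ for some $\vartheta\in\mathcal C_j$.

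First let $\delta\ge-t_*$. For $t\le2t_*$ we have $\psi(t)_-\le Ct_*$, and $\psi(t)_-=0$ unless $\Delta\le Ct_*$. These times contribute at most $C/(n\Delta)$. For $t>2t_*$ we have $z_j=0$, and $\psi(t)<0$ forces $t\ge c\Delta$. By (32) and Lemma 2(i), these times contribute at most $C\int\psi(t)_-e^{-cn\Delta\psi(t)^2}dt$. This is at most $C/(n\Delta)$ because $\psi'\le-c$.

Now let $\delta<-t_*$, so that $\psi(t)_-\le\Delta+Ct$. If $P_t>v$, then $\delta_\vartheta(v)-\delta_\theta(v)\ge\Delta$ for some $\vartheta\in\mathcal C_j$. Set
$$t_\delta=\frac{1+2A(1+\varepsilon)^2\beta^2\log(\Delta/t_*)}{n\Delta^2}.$$
For $t_j\ge t_\delta$ we have $t_*/t_j\le(\Delta/t_*)^2$, and therefore $\beta z_j/\sqrt{nt_j}\le\Delta/(1+\varepsilon)$. Thus $P_t>v$ requires $Z_j\ge c\Delta\sqrt{nt_j}$, by (26) if $t_j\le t_*$ and by (32) otherwise. The cost is at most
$$\int_0^{(1+\varepsilon)t_\delta}(\Delta+Ct)\,dt+C\int_0^\infty(\Delta+t)e^{-cn\Delta^2t}\,dt\le(1+\varepsilon)\Delta t_\delta+\frac C{n\Delta},$$
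where we used $n\Delta^3\ge1$. This proves (31). ∎

*Proof of Theorem 2(i).* Choose $A>3/(2c_0)$, so that (30) holds. By (32), inequality (26) holds at every level with a constant $\beta$.

Since $\partial_p\varphi_0\le-c$, there is $u\in I$ with $|\delta(v)|\ge c|v-u|-Ch$ for all $v$. The right side of (31) is always at most $Cn^{1/3}$. Levels within $C'(h+t_*)$ of $u$ therefore contribute $O(hn^{1/3}+1)$ to its integral. For large $C'$, the other levels have $\Delta\ge c|v-u|$ and contribute $O(\log^2n)$. Finally, (12) gives $L\le C\int\ell\,dv$, and $\mathcal G^c$ adds $O(1/n)$ to the regret. ∎

*Proof of Theorem 3(i).* Fix $\varepsilon$ and take $A=3+\varepsilon$. Lemma 2(ii) with small $\varepsilon'$ gives (30). Write $a=v-p^\circ$ and integrate (31) against $f$ over three regions.

Levels with $|a|\le t_*+Ch/\varepsilon$ contribute $o(\log^2n)$, by the mesh condition. For fixed small $r$, levels with $|a|\ge r$ contribute $O(\log^{7/4}n)$.

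For the remaining levels, (23) gives $\delta(v)=-(1+O(\varepsilon))J'(p^\circ)a$, and Lemma 2(iii) applies. Only $a>0$ enters the leading term, which is at most
$$\big(6f(p^\circ)J'(p^\circ)\sigma^2+O(\varepsilon)\big)\int_{t_*}^r\frac{\log(a/t_*)+C}{a}\,da=\big(K(\theta)+O(\varepsilon)+o(1)\big)\log^2n.$$
The other terms of (31) contribute $O(\log^{7/4}n)$.

It remains to bound the second term of (12). By Minkowski's inequality and (31),
$$\Big(n\,\mathbb E_\theta\Big[\Big(\int\sqrt\ell\,dv\Big)^2\mathbf 1_{\mathcal G}\Big]\Big)^{1/2}\le C(h+t_*)n^{1/6}+C\int_I\frac{\log^{7/8}n}{|v-p^\circ|^{1/2}}\,dv=O(\log^{7/8}n).$$
All estimates are uniform in $\theta$, so we may let $\varepsilon\to0$ slowly. ∎

## D Regret Lower Bounds

Up to a stopping time $\tau$, the relative entropy between the purchase processes under $\theta$ and $\vartheta$ is
$$\mathrm{KL}_\tau=\mathbb E_\theta\int_0^\tau M_t\,\mathbb E_X\Big[\nu_t(\theta)\log\frac{\nu_t(\theta)}{\nu_t(\vartheta)}-\nu_t(\theta)+\nu_t(\vartheta)\Big]dt.$$
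By (27), $\nu_t$ is bounded below and has two bounded derivatives in the parameter. Its value and gradient differ from those of $q_\theta(P_t,x)$ by $O(t)$. Taylor expansion gives
$$\mathrm{KL}_\tau\le\frac n2\,\mathbb E_\theta\int_0^\tau\Big[(\vartheta-\theta)^\top\mathcal I(P_t,\theta)(\vartheta-\theta)+C(t+|\vartheta-\theta|)\,|\vartheta-\theta|^2\Big]dt.\tag{33}$$

*Proof of Theorem 3(ii).* We use only $h\le n^{-1/3}\log^2n$. Fix an interior $\theta$ with $\sigma>0$ and a small $\varepsilon>0$. For $a\in[n^{-1/3+\varepsilon},n^{-\varepsilon}]$ define
$$v=p^\circ+a,\qquad\vartheta=\theta+(1+2\varepsilon)a\,\frac{\mathcal I(\theta)^{-1}\nabla p^\circ}{\sigma^2},\qquad t_a=\frac{2\sigma^2\log(na^3)}{\varepsilon\,na^2},\qquad E=\{s(v)<t_a\}.$$
All $o(\cdot)$ terms below are uniform in $a$.

*Step 1: Early crossing is rare under $\vartheta$.* We have $p^\circ(\vartheta)=p^\circ+(1+2\varepsilon+o(1))a$ and $h=o(a)$. By (23), every level in $[v,v+\varepsilon a]$ has $\delta_\vartheta\ge c\varepsilon a$. On $E$, all these levels are crossed before $t_a=o(a)$. By (13), $\mathrm{Reg}_n(\Pi_n,\vartheta)\ge c\varepsilon^3na^3\,\mathbb P_\vartheta(E)$. Since regret is at most $n^{o(1)}$,
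$$\log(1/\mathbb P_\vartheta(E))\ge(1-o(1))\log(na^3).$$

*Step 2: Information arrives at the opening price.* Fix $\gamma>0$. For large $n$, strict unimodality gives $\eta-H_{\hat t}(P_t)\ge c\gamma^2$ whenever $t\le t_a$ and $|P_t-p^\circ|\ge\gamma$. By (19), the expected duration of such times under $\theta$ is at most $n^{-1+o(1)}=o(t_a)$. Since $\gamma$ is arbitrary, (33) with $\tau=s(v)\wedge t_a$ gives
$$\mathrm{KL}_\tau\le\frac{(1+2\varepsilon)^2na^2}{2\sigma^2}\big(\mathbb E_\theta s(v)+o(t_a)\big).$$

*Step 3: Integration over levels.* If $\mathbb P_\theta(E)\le1-\varepsilon$, then $\mathbb E_\theta s(v)\ge\varepsilon t_a$. Otherwise, combine Steps 1 and 2 with the data-processing bound $\mathrm{KL}_\tau\ge\mathbb P_\theta(E)\log(1/\mathbb P_\vartheta(E))-\log2$. In both cases, for large $n$,
$$\mathbb E_\theta s(v)\ge(1-O(\varepsilon))\,\frac{2\sigma^2\log(na^3)}{na^2}.$$
By (23), $\delta_\theta(v)_-=(1+o(1))J'(p^\circ)a$. Hence (13) yields
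$$\mathrm{Reg}_n(\Pi_n,\theta)\ge(1-O(\varepsilon))\,2f(p^\circ)J'(p^\circ)\sigma^2\int_{n^{-1/3+\varepsilon}}^{n^{-\varepsilon}}\frac{\log(na^3)}a\,da.$$
The integral equals $\frac{1-6\varepsilon}6\log^2n$. Let $\varepsilon\to0$. The minimax statement follows from part (i) and the continuity of $K$. ∎

*Proof of Theorem 2(ii).* The upper bound is part (i). Since $p^\circ$ is nonconstant, some interior $\theta^\circ$ has $\nabla p^\circ(\theta^\circ)\ne0$, so $K(\theta^\circ)>0$. The preceding proof applies to every sequence of price sets with $h\le n^{-1/3}\log^2n$. It therefore gives $\mathcal R_n\ge c\log^2n$ uniformly in that range. It remains to prove $\mathcal R_n\ge c\,hn^{1/3}$ for all small $h>0$.

Let $v=p^\circ(\theta^\circ)$. By (24), $\delta_\theta(v)$ increases at rate at least $c$ along a fixed short segment through $\theta^\circ$. By (23), it is $O(h)$ at $\theta^\circ$. For small $h$ and large $n$, the segment thus contains $\theta_\pm$ with $\delta_{\theta_\pm}(v)=\pm t_*$ and $|\theta_+-\theta_-|\le Ct_*$.

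Let $t=c_2t_*$ for a small constant $c_2$. By (33), $\mathrm{KL}_t\le Cc_2\le1/2$. Pinsker's inequality gives
$$\mathbb P_{\theta_-}(s(v)\ge t)+\mathbb P_{\theta_+}(s(v)<t)\ge\tfrac12.\tag{34}$$
All levels in the gap containing $v$ share the same $s$ and $\delta$, and this gap has length $h$. By (13), each event in (34) forces $L\ge c\,ht_*^2$ under its parameter. One of the two regrets is therefore at least $c\,nht_*^2=c\,hn^{1/3}$. ∎

*Proof of Proposition 2.* Take $X\equiv1$, $T=1/10$, $p_L=10e^T$ and $p_H=p_L+5$. Let $G$ have a smooth positive density and satisfy $1-G(z)=z^{-1/2}$ on $[3,10]$. Let $\Theta$ be a short interval around $\theta^\circ=p_L-4$.

Then $\partial_p\varphi_t=1-3y_t^*/S(p)\ge c$, because $y_t^*\le TS(p_L)$. So $H_t$ is strictly quasiconvex. By Theorem 1(i), the benchmark uses only $p_L$ and $p_H$, whatever $\mathcal P$ is. At the midpoint $v$ of $I$ we have $H_0(v)\le\eta-c$.

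Two-price revenue is concave in the duration of $p_H$, and its derivative at duration zero is
$$D(\theta)=15(p_H-\theta)^{-1/2}-10(p_L-\theta)^{-1/2}.$$
Here $D(\theta^\circ)=0$ and $D'(\theta^\circ)<0$. Choose $\theta_\pm$ with $D(\theta_\pm)=\pm t_*$, so that $|\theta_+-\theta_-|\le Ct_*$.

Under $\theta_-$ the constant price $p_L$ is optimal, and $H_0(p_H)-H_0(p_L)=-t_*$. Under $\theta_+$ we have $\mu_0^*\ge p_L(1-e^{-T})$, so $H_0(p_H)-H_0(p_L)\ge t_*$. By quasiconvexity, $\eta-H_0(p)\ge t_*$ for all $p>v$ under $\theta_-$, and for all $p\le v$ under $\theta_+$. The same bounds hold for $H_{\hat t}$, with $t_*/2$ in place of $t_*$, at all times up to $2c_2t_*$.

Inequality (34) holds as before. By (19), each of its events now forces $L\ge ct_*^2$, which proves the claim. ∎

## E The Hindsight Benchmark

We prove Theorem 4. The second claim follows from the first and Theorem 2(ii), because the difference between the benchmarks does not depend on the policy, and $\log^2n$ is dominated by the other terms.

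On $\mathcal P_k$, the bound $\partial_p\varphi_t\le-c$ gives
$$\psi_t(v)-\psi_t(v')\ge c(v'-v)\qquad\text{for } v<v'<p_H \text{ in }\mathcal P_k.\tag{35}$$

*Upper bound.* Let $\xi$ be the empirical survival function minus $S$. By (2),
$$R_n(P)-R_n(p^*)\le-L(P)+C\int_0^T|\xi(P_t)-\xi(p_t^*)|\,dt+C\|\xi\|_\infty\|P-p^*\|_1.$$
By (16) and (17), $L\ge c(\Lambda+\|P-p^*\|_1^2)$. Hence
$$\max_PR_n(P)-R_n(p^*)\le C\|\xi\|_\infty^2+\int_0^T\max_{p\in\mathcal P_k}\Big\{C|\xi(p)-\xi(p_t^*)|-c\,(\eta-H_t(p))\Big\}dt.$$
The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\|\xi\|_\infty>x)\le2e^{-2nx^2}$ [11] gives $\mathbb E\|\xi\|_\infty^2\le C/n$. Applying it conditionally on the number of valuations in an interval gives
$$\mathbb E\sup_{|p-p_t^*|\le r}|\xi(p)-\xi(p_t^*)|^2\le Cr/n.$$

If $p$ is not adjacent to $p_t^*$, then $\eta-H_t(p)\ge c(p-p_t^*)^2$ by (22) and (35). Since $(x-b)_+\le\min\{x,x^2/b\}$ for $x,b>0$, such prices at distance in $(r/2,r]$ contribute at most $C\min\{\sqrt{r/n},1/(nr)\}$ in expectation. The sum over dyadic $r\ge h$ is at most $C\min\{k/n,n^{-2/3}\}$.

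If $\{p,p_t^*\}=\{a,b\}$ for a gap $[a,b)$, then $\eta-H_t(p)\ge c\,h|t-s^*(a)|$. After integration in $t$, this gap contributes at most $C\,\mathbb E|\xi(a)-\xi(b)|^2/h\le C/n$. Adjacent prices thus contribute at most $Ck/n$. They also contribute at most $C\sqrt{h/n}$, which is at most $Cn^{-2/3}$ when $k\ge n^{1/3}$. Since $\mathbb E R_n(p^*)=R_\theta(p^*)$, the upper bound follows.

*Lower bound.* Let $\rho$ be the smallest multiple of $h$ that is at least $n^{-1/3}$, with $\rho=n^{-1/3}$ on the continuum. The zero of $\varphi_t$ moves at a speed between $c$ and $C$. For small $h$, there is therefore an interval of levels of length at least $c$ on which $c\le s^*\le T-c$. On this interval $\psi_{s^*(v)}(v)=0$. By (20) and (35), $s^*(v)-s^*(v')\ge c(v'-v)$ for prices $v<v'$ in it.

Place at least $c/\rho$ disjoint tent functions $\chi_j$ in this interval. Each has height one and half-width $\rho$, and is centered at a price. On a ladder, use the value at the lower end of each gap throughout that gap. For $0<\gamma\le c\rho$, the function $s^*+\gamma\sum_j\pm\chi_j$ is feasible for every choice of signs.

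By the empirical version of (15), the derivative of $R_n$ at $s^*$ in direction $\chi_j$ is $Y_j=n^{-1}\sum_i\zeta_j(V_i)$, where
$$\zeta_j(v)=\int_0^{v_+\wedge p_H}e^{-(s^*(u)-s^*(v))}\big(\chi_j(u)-\chi_j(v)\big)\,du.$$
Optimality of $s^*$ gives $\mathbb E\zeta_j(V)=0$. Also $c\chi_j-C\rho\le|\zeta_j|\le C(\chi_j+\rho)$. For small $\rho$, it follows that $\mathbb E\zeta_j^2\asymp\rho$ and $\mathbb E\zeta_j^4\le C\rho$. Since $n\rho\ge1$, Hölder's inequality gives
$$\mathbb E|Y_j|\ge\frac{(\mathbb EY_j^2)^{3/2}}{(\mathbb EY_j^4)^{1/2}}\ge c\sqrt{\rho/n}.$$

Choose each sign to match that of $Y_j$. The perturbation is bounded by $\gamma$, so the second-order error is at most $C\gamma^2$. The expected gain per customer is therefore at least $c\gamma/\sqrt{n\rho}-C\gamma^2$.

Take $\gamma=c_3/\sqrt{n\rho}$ for a small constant $c_3$. This is admissible because $n\rho^3\ge1$. The total gain is at least $c/\rho\ge c'\min\{k,n^{1/3}\}$. ∎
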